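# A characterization of asymptotic optimality for scalar Gersho quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gersho quantizer is a quantizer whose codecells all contribute the same amount to the distortion. We determine when these quantizers are asymptotically optimal, for every exponent $r>1$ and every non-atomic distribution on the line with finite $r$-th moment. This happens if and only if the distribution is asymptotically uniform on most pairs of adjacent codecells, or its optimal quantization error is slowly varying. Doubling the number of levels then multiplies the error asymptotically by $2^{-r}$ or by $1$, and no other rate is possible. If some moment of order greater than $r$ is finite, the first alternative is also necessary and sufficient for optimal quantizers to obey the equal distortion principle of Panter, Dite and Gersho in the mean over their codecells.

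## 1 Introduction and notation

We fix an exponent $r>1$. By a *distribution* we always mean a non-atomic Borel probability measure $\mu$ on $\mathbb R$ with finite $r$-th moment. An $n$-level quantizer is a Borel map $q:\mathbb R\to\mathbb R$ with at most $n$ values. The values are its codepoints, their preimages are its codecells, and its distortion is $\int|x-q(x)|^r\,d\mu(x)$. The least distortion at level $n$ is denoted by $D_n$. It is attained, and up to null sets an optimal quantizer has exactly $n$ codecells, the Voronoi intervals of its codepoints [7, Theorems 4.1 and 4.12].

Panter and Dite [13] computed $D_n$ for large $n$ by treating $\mu$ as uniform on the scale of a codecell. They found that the codecells of an optimal quantizer should contribute equally to the distortion, and Gersho [6] conjectured this in every dimension. If $E_{n,1},\dots,E_{n,n}$ are these contributions, the mean form of the principle reads
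$$\sum_{k=1}^n\Big|E_{n,k}-\frac{D_n}{n}\Big|=o(D_n).\tag{1.1}$$
It is weaker than requiring $E_{n,k}\sim D_n/n$ uniformly in $k$. Cellwise versions are known for classes of regular scalar densities [3, 5]. Versions up to constant factors are known for many densities on $\mathbb R^d$ [9] and for all Ahlfors–David measures [14].

Kreitmeier [11] turned the principle into a design rule.

**Definition 1.1.** An $n$-level *Gersho quantizer* has $n$ codecells which are intervals, each codepoint is optimal for its own codecell, and all codecells contribute equally to the distortion.

Such a quantizer exists and is unique up to null sets (Lemma 2.1). We write $G_n$ for its distortion and put $\varepsilon_n=G_n/n$. Gersho quantizers are *asymptotically optimal* if $G_n/D_n\to1$. The main theorem of [11] gives asymptotic optimality for weakly unimodal densities $h$ with $\int h^{1/(1+r)}<\infty$. General densities and singular distributions are left open there [11, Remarks 4.2 and 4.4].

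These results deduce equal distortion, or its optimality, from regularity of $\mu$. Our subject is the converse, for which we know of no earlier general result. The assumption of Panter and Dite can be formulated for any distribution as follows.

**Definition 1.2.** For an interval $I$ with $\mu(I)>0$, let $\kappa(I)$ be the Kolmogorov distance between $\mu(\cdot\,|I)$ and the uniform distribution on the convex hull of its support. Put $\kappa(I)=1$ if this support is unbounded. If $I_1,\dots,I_n$ are the Gersho codecells in increasing order, let
$$U_n=\frac1n\sum_{k=1}^{n-1}\kappa(I_k\cup I_{k+1}).$$
We call $\mu$ *asymptotically uniform* if $U_n\to0$.

Our main result (Theorem 4.6) is that **Gersho quantizers are asymptotically optimal if and only if**

- **(U)** $\mu$ is asymptotically uniform, or
- **(S)** $D_n$ is slowly varying, that is, $D_{2n}/D_n\to1$.

In case (U) we have $D_{2n}/D_n\to2^{-r}$. For squared error, equal distortion can therefore be asymptotically optimal only at 6 dB per bit or at 0 dB per bit. Case (S) is excluded by any finite moment of order greater than $r$, and then (1.1) is equivalent to (U). So the hypothesis from which the principle was first derived is also necessary for it. The dichotomy is stable, uniformly over all distributions (Theorem 4.5).

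Section 2 contains estimates valid for all distributions. Section 3 proves the sufficiency of (U) by the classical computation. Necessity, which is the main work, is proved in Section 4. Section 5 gives examples and answers questions from [11]. Our proofs are independent of [11]. In particular, we never assume that the Gersho quantizer of level $2n$ refines the one of level $n$.

## 2 Existence and distortion of Gersho quantizers

Let $X:(0,1)\to\mathbb R$ be the quantile function of $\mu$. It is strictly increasing. Up to null sets, intervals of $\mathbb R$ correspond to subintervals of $[0,1]$, and mass corresponds to length. For $J=[s,t]\subset[0,1]$ we define the *moment*
$$E(J)=E(s,t)=\min_{c\in\mathbb R}\int_s^t|X(v)-c|^r\,dv .$$
For $s<t$ the minimizer $c(s,t)$ is the unique solution of
$$\int_s^t\psi(X(v)-c)\,dv=0,\qquad \psi(x)=|x|^{r-1}\operatorname{sgn}x .$$
It lies in $(X(s+),X(t-))$, and it is continuous and nondecreasing in each variable. The function $E$ is continuous, positive for $s<t$, and superadditive:
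$$E(s,t)+E(t,w)\le E(s,w)\qquad(s\le t\le w).$$
Hence it increases strictly when the interval is enlarged.

An *$n$-partition* divides $[0,1]$ into $n$ nondegenerate intervals, called cells. The least total moment of an $n$-partition is $D_n$. We put
$$d_n=D_n-D_{n+1}>0,\qquad T_\varepsilon s=\max\{t\in[s,1]:E(s,t)\le\varepsilon\}.$$
The map $(s,\varepsilon)\mapsto T_\varepsilon s$ is continuous and nondecreasing in each variable. Part (a) below is the quantile form of [11, Propositions 2.4 and 2.5].

**Lemma 2.1.**

(a) Exactly one $n$-partition $0=s_0<\dots<s_n=1$ has equal moments. We call it the *Gersho partition*.

(b) If a partition into at most $n$ cells has all moments at most $\varepsilon$, then $\varepsilon_n\le\varepsilon$. In particular $\varepsilon_{n+1}\le\varepsilon_n$.

(c) For $m>n$ we have $G_m\le \frac{m}{m-n}D_n$.

*Proof.* The function $\varepsilon\mapsto E(T_\varepsilon^{n-1}0,1)-\varepsilon$ is continuous, strictly decreasing and changes sign. Its zero gives (a).

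Let $(t_k)$ be a partition as in (b). If $\varepsilon<\varepsilon_n$, induction gives $t_k<s_k$ for all $k\ge1$, which is impossible at the last point.

For (c), at least $m-n$ Gersho cells of level $m$ lie inside single cells of an optimal $n$-partition. Superadditivity gives $(m-n)\varepsilon_m\le D_n$. ∎

The next fact is a known consequence of the Monge inequality [1]. We include the proof.

**Lemma 2.2.** The sequence $(d_n)$ is nonincreasing.

*Proof.* We first show that for $s\le s'<t\le t'$
$$E(s,t)+E(s',t')\le E(s,t')+E(s',t).\tag{2.1}$$
Let $a=c(s,t')$ and $b=c(s',t)$. If $a\le b$, use $a$ on $[s,t]$ and $b$ on $[s',t']$, and note that $X\ge b$ on $(t,t')$. If $a>b$, use $b$ on $[s,t]$ and $a$ on $[s',t']$, and note that $X\le b$ on $(s,s')$.

Now let $(x_k)$ and $(y_k)$ be optimal partitions of levels $n-1$ and $n+1$. The least $k\ge1$ with $y_{k+1}\le x_k$ satisfies $x_{k-1}\le y_k$. The sequences $x_0,\dots,x_{k-1},y_{k+1},\dots,y_{n+1}$ and $y_0,\dots,y_k,x_k,\dots,x_{n-1}$ are $n$-partitions. So (2.1) gives $2D_n\le D_{n-1}+D_{n+1}$. ∎

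The following bound is related to the micro–macro inequalities of [9]. The reassignment in its proof is borrowed from the analysis of local search for $k$-means [10].

**Lemma 2.3.** There is a constant $C_r$, depending only on $r$, with the following property. For every $j\ge1$, every $n$-partition has a family of at most $2j$ cells with total moment at least $j\,d_{n+j-1}/C_r$. In particular,
$$d_n\le 2C_r\varepsilon_n.\tag{2.2}$$

*Proof.* Let $q$ be the quantizer of the partition, and let $A$ be the set of codepoints of an optimal quantizer of level $n+j$. For each codepoint $b$ of $q$ choose a nearest point $\pi(b)\in A$. At least $j$ points $a\in A$ are not of the form $\pi(b)$.

The open Voronoi interval $V$ of such a point contains no codepoint of $q$, so it meets at most two codecells of $q$. Put
$$e=\int_V|x-q(x)|^rd\mu,\qquad w=\int_V|x-a|^rd\mu,\qquad d=d_{n+j-1}.$$
Replacing $a$ by the values of $q$ on $V$ shows that $w-e\le d_{n+j}\le d$.

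Alternatively, delete $a$ and send $x\in V$ to $\pi(q(x))$. Since $|x-\pi(q(x))|\le2|x-q(x)|+|x-a|$, Minkowski's inequality gives
$$(w+d)^{1/r}-w^{1/r}\le2e^{1/r}.$$
If $e\le d$, then $w\le2d$, and the left side is at least $(3^{1/r}-2^{1/r})d^{1/r}$. So $d\le C_re$ in all cases. Now sum over $j$ such points $a$. ∎

**Proposition 2.4. (Equal distortion implies asymptotic optimality)** If some sequence of optimal quantizers satisfies (1.1), then $G_n/D_n\to1$.

*Proof.* Write the left side of (1.1) as $\eta_nD_n$, so that $\eta_n\to0$.

*1. The numbers $\beta_m=md_m/D_m$ are bounded.* Given $m\ge2$, let $n$ be the least integer with $n\ge m/2$ and $D_n\le2D_m$. Put $j=m-n+1$. Lemma 2.3 gives $jd_m\le C_r(2j/n+\eta_n)D_n$, hence
$$\beta_m\le8C_r+2C_r\eta_n\,m/j .$$
If $n-1<m/2$, then $m/j\le2$. Otherwise $D_{n-1}>2D_m$. Then $jd_{n-1}\ge D_{n-1}/2$ by Lemma 2.2, and so $m/j\le4\beta_{n-1}$. For large $m$ we obtain $\beta_m\le9C_r+\frac12\max_{k<m}\beta_k$. Thus $B=\sup_m\beta_m<\infty$.

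*2. Conclusion.* Fix $\delta\in(0,1)$, and let $n=\lfloor(1-\delta)m\rfloor$ and $\varepsilon=(1+\delta)D_n/n$. By superadditivity, at most $E(J)/\varepsilon$ cuts divide a cell $J$ into pieces of moment at most $\varepsilon$. Apply this to the optimal cells of level $n$ with $E(J)>\varepsilon$. By (1.1), at most $\eta_nn/\delta$ cuts are needed in total.

For large $m$, Lemma 2.1(b) gives $\varepsilon_m\le\varepsilon$. Step 1 yields $\limsup G_m/D_m\le(1+\delta)(1-\delta)^{-1-B}$. Let $\delta\to0$. ∎

## 3 High-rate quantization of asymptotically uniform distributions

In quantile coordinates, if $X$ is bounded on $(s,t)$, then
$$\kappa([s,t])=\sup_{0<v<1}\Big|\frac{X(s+v(t-s))-X(s+)}{X(t-)-X(s+)}-v\Big| .$$
For $X(v)=v$ we have $E(J)=Q|J|^{1+r}$, where $Q=2^{-r}(1+r)^{-1}$ and $|J|$ is the length of $J$.

To obtain constants independent of $\mu$, we consider sequences of distributions $\mu_i$ and levels $n_i\to\infty$. We usually suppress the index $i$, and limits refer to $i\to\infty$.

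**Proposition 3.1. (Sufficiency of uniformity)** Suppose that $U_{n_i}(\mu_i)\to0$. Then $D_{\lfloor tn\rfloor}/G_n\to t^{-r}$ for every $t>0$, and optimal $n$-level quantizers satisfy (1.1).

*Proof.* After a dilation we may assume $\varepsilon_n=1$. Fix a large integer $L$ and group the Gersho cells into $\lfloor n/L\rfloor$ blocks of $L$ consecutive cells. Call a block *regular* if each pair of adjacent cells in it has $\kappa\le\sqrt{U_n}$. All but $o(n)$ blocks are regular.

*1. Uniformly over regular blocks $B$ and intervals $J\subset B$,*
$$E(J)=x_J^{1+r}+o(1),\qquad x_J=L|J|/|B|.\tag{3.1}$$
On a pair of adjacent cells, affine changes of both variables make $X$ uniformly close to the identity on $(0,1)$. The two cells have equal moments. So their lengths are asymptotically equal, the increments of $X$ over them are asymptotically equal, and any jump between them is negligible.

Consecutive pairs share a cell. Hence $\kappa(B)\to0$, and each cell of $B$ has length $(1+o(1))|B|/L$. Comparing $J$ with one of these cells proves (3.1).

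*2. The asymptotics of $D_{\lfloor tn\rfloor}$.* The function
$$\phi_t(x)=x^{1+r}-(1+r)t^{-r}x+rt^{-1-r}\qquad(x\ge0)$$
is nonnegative and vanishes only at $1/t$. An optimal partition of level $\lfloor tn\rfloor$ cuts the regular blocks into $N\le tn+n/L$ pieces $J$, and $\sum x_J=n-o(n)$. Superadditivity and (3.1) give
$$D_{\lfloor tn\rfloor}\ge t^{-r}n+\sum_J\phi_t(x_J)-rt^{-1-r}\frac nL-o(n).\tag{3.2}$$

For the upper bound, divide each regular block into $\lfloor tL\rfloor-1$ equal parts and keep the other Gersho cells. Eventually this uses at most $\lfloor tn\rfloor$ cells. Their total moment is at most $nL^r(\lfloor tL\rfloor-1)^{-r}+o(n)$. Letting $L\to\infty$ proves the first assertion.

*3. Proof of (1.1).* Take $t=1$, so that $D_n=n+o(n)$. For every $\delta>0$ there is $C_\delta$ with
$$|x-1|+|x^{1+r}-1|\le\delta+C_\delta\phi_1(x)\qquad(x\ge0).\tag{3.3}$$
For large $L$, (3.2) therefore gives $\sum_J(|x_J-1|+|E(J)-1|)\le3\delta n$ eventually. In particular $N\ge(1-4\delta)n$.

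At most $2n/L\le\delta n$ pieces are not whole optimal cells. So at least $(1-5\delta)n$ optimal cells are pieces, and their total moment is at least $(1-8\delta)n$. The remaining cells have total moment at most $8\delta n+o(n)$. The sum in (1.1) is thus at most $16\delta n+o(n)$. ∎

## 4 Rigidity of asymptotically optimal Gersho quantizers

We begin with the idea. In a nearly optimal quantizer, most cell boundaries are nearly midpoints of adjacent codepoints. A single Gersho partition gives this information at isolated points only. But the Gersho partitions of slightly higher levels drift against it at different speeds, and together they give the information at *every* point of most cells. This expresses $X$ through local averages of itself and forces $X$ to be smooth on the scale of a cell. On a finer scale it is then almost affine.

We measure the drift with an action function $u$ of the kind used in Aubry–Mather theory (see [2]). The different speeds are exploited by a mean square estimate of large sieve type.

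Until the end of Lemma 4.3, we fix $\theta\in(0,1/2)$ and a sequence $(\mu_i,n_i)$ with
$$n\to\infty,\qquad\sup_{m\ge n}G_m/D_m\to1,\qquad D_{2n}\le(1-\theta)D_n.\tag{4.1}$$
We normalize $\varepsilon_n=1$ and write $T=T_1$. The points $s_k$ are those of the Gersho partition of level $n$, so $T$ maps $[s_{k-1},s_k]$ homeomorphically onto $[s_k,s_{k+1}]$.

Interpolate $D_m$ linearly. By Lemma 2.2 and (2.2), the functions $t\mapsto D_{tn}/n$ on $[1,\infty)$ are convex and $2C_r$-Lipschitz. After passing to a subsequence, they converge locally uniformly to a convex function $f$ with $f(1)=1$ and $f(2)\le1-\theta$. Put
$$\ell=-f'(1+)\in[\theta,2C_r].$$
Eventually $d_m\le3C_rD_m/m$ for all $m\ge n$, so $f>0$. If $m\ge n$ and $m/n\to t$, then
$$\varepsilon_m\to f(t)/t\in(0,1/t].\tag{4.2}$$

Let $u(t)$ be the infimum of $\sum_J(E(J)+\ell)$ over all finite partitions of $[0,t]$, with $u(0)=0$. The function $u$ is nondecreasing, and the *defect*
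$$g(s,t)=E(s,t)+\ell-u(t)+u(s)$$
is nonnegative. Moreover,
$$u(1)=\min_m(D_m+\ell m)\ge(1+\ell)n-o(n).$$
For $m\ge(1+\ell)n/\ell$ this bound is trivial. For the other $m\ge n$ it follows from $f(t)\ge1-\ell(t-1)$. For $m<n$ it follows from $D_m\ge D_n+(n-m)d_n$ and $\liminf d_n\ge\ell$, both consequences of convexity.

By telescoping, the cells of the Gersho partition of level $\lfloor(1+\tau)n\rfloor$ have total defect at most
$$n\,\omega(\tau)+o(n),\qquad\text{where }\ \omega(\tau)=f(1+\tau)-1+\ell\tau=o(\tau)\ \text{ as }\tau\downarrow0.\tag{4.3}$$

**Lemma 4.1.** Let $\eta\in(0,1)$. Call $k\in\{0,\dots,n-2\}$ *bad* if $g(s,Ts)\ge\eta$ for some $s\in[s_k,s_{k+1}]$. Then only $o(n)$ indices are bad.

*Proof.* We choose first a large integer $M$, then a small $\delta>0$, and finally let $i\to\infty$. For $0\le j\le M$, let $P_j$ be the Gersho partition of level $m_j=\lfloor(1+j\delta)n\rfloor$. Put
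$$p=1+\ell,\qquad p_j=\varepsilon_{m_j}+\ell\le p,\qquad\gamma_j=p/p_j-1 .$$
By (4.2), the limit of $p_j$ is $p(1-j\delta)+o(\delta)$. So we may assume
$$|\gamma_j-j\delta|\le\delta/4,\qquad\gamma_j\le\frac{\eta}{20p},\qquad p-p_j\le\frac\eta{20}.\tag{4.4}$$

*1. On most long stretches, $u$ maps each $P_j$ nearly to an arithmetic progression.* Let $W=\lceil M/\delta\rceil$. Consider the groups of indices $k_0\le k<k_0+W$, where $k_0$ is a positive multiple of $W$ and $k_0+W\le n-1$. They omit $o(n)$ indices. To each group attach the interval $H=[s_{k_0-1},s_{k_0+W}]$. Call the group *clean* if, for every $j$, the cells of $P_j$ meeting $H$ have total defect at most $\eta/20$.

A cell of $P_j$ has moment at most $1$, so it meets at most two of the intervals $H$. By (4.3), the groups that are not clean contain at most
$$\frac{40W}{\eta}\,n\sum_{j=0}^M\omega(j\delta)+o(n)\le\frac nM+o(n)$$
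indices, provided $\delta$ is small.

Fix a clean group. Across a cell of $P_j$, the function $u$ increases by $p_j$ minus the defect. So there are numbers $y_j$ such that the consecutive endpoints $t_l$ of the cells of $P_j$ meeting $H$ satisfy
$$|u(t_l)-y_j-p_jl|\le\eta/20.\tag{4.5}$$
For $j=0$ these endpoints are the points $s_l$.

*2. A bad index produces a gap.* Let $k$ be a bad index of the group, with $s\in[s_k,s_{k+1}]$ and $g(s,Ts)\ge\eta$. Note that $u(s)\ge u(s_{k_0})>u(s_{k_0-1})$.

Let $t_l$ be the last point of $P_j$ with $u(t_l)<u(s)$. Then $t_l<s$ and $t_{l+1}>s_{k_0-1}$, so the cell $[t_l,t_{l+1}]$ meets $H$. Its moment is at most $1$, so $t_{l+1}\le Ts$. Therefore
$$p_j-\eta/20\le u(t_{l+1})-u(t_l)\le u(s)+p-\eta-u(t_l).$$
Together with (4.4) and $u(s)\le u(t_{l+1})$, this gives
$$0.9\,\eta\le u(s)-u(t_l)\le p_j .$$
By (4.5), the fractional part of $(u(s)-y_j)/p_j$ lies outside $(0.1\eta/p,\ 0.8\eta/p)$.

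Write $u(s)=y_0+pk+\xi$, where $|\xi|\le2p$, and put $z_j=(y_0-y_j)/p_j$. Then
$$\frac{u(s)-y_j}{p_j}\equiv z_j+k\gamma_j+\frac\xi p+\gamma_j\frac\xi p\pmod 1 .$$
The last term has modulus at most $0.1\eta/p$. Hence the $M$ points $z_j+k\gamma_j$, $1\le j\le M$, all miss one arc of $\mathbb R/\mathbb Z$ of length $\eta/(2p)$.

*3. Gaps are rare.* The Erdős–Turán inequality [12, Chapter 2] bounds the discrepancy of points $x_1,\dots,x_M$ by an absolute constant times
$$\frac1{N}+\sum_{\nu=1}^N\frac1\nu\Big|\frac1M\sum_j\mathrm e(\nu x_j)\Big|,\qquad \mathrm e(x)=\exp(2\pi\sqrt{-1}\,x),$$
for every $N\ge1$. So there are $N$ and $c_0>0$, depending only on $\eta/p$, such that each bad index of the group satisfies
$$S(k):=\sum_{\nu=1}^N\Big|\frac1M\sum_{j=1}^M\mathrm e\big(\nu(z_j+k\gamma_j)\big)\Big|^2\ge c_0 .$$

Expand the squares and average over the $W$ indices of the group. For $j\ne j'$ and small $\delta$ we have $\delta/2\le\nu|\gamma_j-\gamma_{j'}|\le1/2$. The average of $\mathrm e(\nu k(\gamma_j-\gamma_{j'}))$ thus has modulus at most $1/(W\delta)\le1/M$. So the average of $S(k)$ is at most $2N/M$.

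Altogether, at most $(1+2N/c_0)\,n/M+o(n)$ indices are bad. Since $M$ is arbitrary, the lemma follows. ∎

For $s\in[s_1,s_{n-1}]$ we put
$$a(s)=c(T^{-1}s,s),\qquad b(s)=c(s,Ts).$$
These functions are continuous and nondecreasing. Writing $a=a(s)$ and $b=b(s)$, we call $s$ *$\eta$-balanced* if
$$E(T^{-1}s,Ts)\ge2+\theta/2\tag{4.6}$$
and
$$\int_{T^{-1}s}^s\big(|X-a|^r-|X-b|^r\big)_+\,dv+\int_s^{Ts}\big(|X-b|^r-|X-a|^r\big)_+\,dv\le2\eta.\tag{4.7}$$

If $\eta\le\theta/4$ and both $g(T^{-1}s,s)$ and $g(s,Ts)$ are at most $\eta$, then $s$ is $\eta$-balanced. Indeed, in that case $u(Ts)-u(T^{-1}s)\ge2+2\ell-2\eta$. Using $[T^{-1}s,Ts]$ as a single cell gives (4.6). Dividing it where $X$ crosses $(a+b)/2$ gives
$$\int_{T^{-1}s}^{Ts}\min(|X-a|,|X-b|)^r\,dv\ge2-2\eta,$$
which is (4.7).

The next lemma shows that neighbouring cells cannot have very different scales.

**Lemma 4.2.** There are $\eta_0,c_1,C_1>0$, depending only on $r$ and $\theta$, with the following property. If all points of $[T^{-1}s,Ts]$ are $\eta_0$-balanced, then
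$$c_1\le(b(s)-a(s))\,\lambda^{1/r}\le C_1\tag{4.8}$$
both for $\lambda=s-T^{-1}s$ and for $\lambda=Ts-s$.

*Proof.* By reflection, it suffices to prove each inequality for one of the two lengths.

*1. The lower bound.* Use $a(s)$ as the codepoint for both cells. By (4.6) and Minkowski's inequality,
$$2+\theta/2\le1+\big(1+(b(s)-a(s))(Ts-s)^{1/r}\big)^r .$$
This proves the lower bound with $c_1=(1+\theta/2)^{1/r}-1$, at every balanced point.

*2. The upper bound.* Let $\lambda=s-T^{-1}s$ and $\sigma=\lambda^{-1/r}$, and translate so that $a(s)=0$. Let $w_0$ be the midpoint of $[T^{-1}s,s]$. Each of $[T^{-1}w_0,w_0]$ and $[w_0,Tw_0]$ contains one half of this cell. Minkowski's inequality on that half gives
$$|a(w_0)|,\ |b(w_0)|\le2(2/\lambda)^{1/r}\le4\sigma .$$

Suppose $16\sigma\le R\le b(s)$. By continuity, $b(w)=R$ for some $w\in[w_0,s]$, and then $-R/4\le a(w)\le0$. Step 1 gives $Tw-w\ge(c_1/(2R))^r$.

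On $(w,Tw)$ we have $X\ge a(w)$. Wherever $X<R/4$ on this interval, we have $|X-a(w)|\le R/2$ and $|X-b(w)|\ge3R/4$. By (4.7), this part has measure at most
$$2\eta_0R^{-r}\big/\big((3/4)^r-2^{-r}\big).$$
For $A>1$, the part where $X>AR$ has measure at most $((A-1)R)^{-r}$, since $E(w,Tw)=1$.

Choose $\eta_0$ and $A$ so that each of these bounds is at most $\frac14(c_1/(2R))^r$. Then
$$\int_{[R/4,AR]}x^r\,d\mu(x)\ge\tfrac12(c_1/8)^r .$$
On the other hand, $\int_{[0,b(s)/2]}x^r\,d\mu\le2$. Indeed, this interval is covered by the two codecells with codepoints $0$ and $b(s)$, and its points are nearer to $0$.

The intervals $[R/4,AR]$ with $R=16\sigma(4A)^j$, $j\ge0$, do not overlap. So only a bounded number of them lie in $[0,b(s)/2]$. This gives $b(s)\le C_1\sigma$. ∎

**Lemma 4.3.** Let $k=k_i$ be indices such that all points of $[s_{k-L_i},s_{k+L_i}]$ are $\eta_i$-balanced, where $L_i\to\infty$ and $\eta_i\to0$. Put $\lambda=s_{k+1}-s_k$ and
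$$Y_i(v)=\lambda^{1/r}\big(X(s_k+\lambda v)-c(s_k,s_{k+1})\big).$$
Then a subsequence of $(Y_i)$ converges uniformly on $[0,1]$ to a $C^1$ function $Y$. On $[0,1]$, the derivative $Y'$ has a lower bound $c_2>0$ and a modulus of continuity which depend only on $r$ and $\theta$.

*Proof.* The rescaling preserves moments, (4.7) and (4.8).

*1. Passage to the limit.* By (4.8), the lengths of adjacent cells are comparable. For each fixed $j$, the length of the $j$-th rescaled cell is thus bounded above and below, and its codepoint is bounded. The values of $Y_i$ on a cell lie between the codepoints of the two neighbouring cells.

By Helly's theorem and a diagonal argument, we may assume that the rescaled partition points converge to points $v_j$, $j\in\mathbb Z$, with $v_0=0$ and $v_1=1$. We may also assume that $Y_i$ converges pointwise and locally boundedly to a nondecreasing function $Y$ on $I=\bigcup_j[v_{-j},v_j]$.

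From now on $E$ and $c$ are formed with $Y$. They are the limits of the corresponding quantities for $Y_i$, also when the endpoints vary. If $E(s,t)>0$, then $Y(s+)<c(s,t)<Y(t-)$, so enlarging the interval increases $E$ strictly. Hence $E(s,Ts)=1$ defines an increasing homeomorphism $T$ of $I$. The maps $T^{\pm1},a,b$ belonging to $Y_i$ converge to those belonging to $Y$, and the latter are continuous and nondecreasing.

In the limit, (4.8) holds on $I$, and (4.7) holds with $\eta=0$. The latter says that
$$Y(s-)\le\tfrac12(a(s)+b(s))\le Y(s+).$$
The middle term is continuous and $Y$ is monotone, so $Y=(a+b)/2$ everywhere. In particular $Y$ is continuous and the convergence is locally uniform. With $\rho=(b-a)/2$, the identity $a(Ts)=b(s)$ gives
$$Y(s)=b(s)-\rho(s),\qquad Y(Ts)=b(s)+\rho(Ts).$$

Call a bound *controlled* if on each $[v_{-L},v_L]$ it depends only on $r$, $\theta$ and $L$. Below, $C$ denotes controlled constants. The functions $|Y|$ and $\rho$ have controlled bounds, and by (4.8) so does $1/\rho$.

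Since the minimizer $c(s,t)$ is unique and continuous, $E$ is $C^1$ for $s<t$, with
$$\partial_sE=-|Y(s)-c(s,t)|^r,\qquad\partial_tE=|Y(t)-c(s,t)|^r .$$
Consequently $T$ is $C^1$ and
$$T'(s)=\big(\rho(s)/\rho(Ts)\big)^r.\tag{4.9}$$

*2. The inverse of $Y$ is locally Lipschitz.* Consider the statement that, for every $L$,
$$w-s\le C\,(Y(w)-Y(s))^\alpha\qquad(v_{-L}\le s<w\le v_L).\tag{4.10}$$
It is trivial for $\alpha=0$. We show that it passes from $\alpha$ to $\alpha'=\min(1,\alpha+(r-1)/2)$.

There is nothing to prove if $Y(w)-Y(s)\ge\rho(s)$, so assume $Y(w)<b(s)$. Let
$$\Phi(s,y)=\int_s^{Ts}\psi(Y(v)-y)\,dv,$$
so that $\Phi(s,b(s))=0$. Using (4.9), we get
$$\Phi(w,b(s))=\int_{Ts}^{Tw}\psi(Y-b(s))-\int_s^w\psi(Y-b(s))\ge\rho(Ts)^{r-1}(Tw-Ts)\ge\frac{w-s}C .$$
In particular $\Delta=b(w)-b(s)$ is positive. Since $a$ is nondecreasing, $\Delta\le2(Y(w)-Y(s))$.

Next use $\Phi(w,b(w))=0$ and the elementary inequality $\psi(x)-\psi(x-\Delta)\le C\Delta\max(\Delta,|x|)^{r-2}$. They give
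$$\Phi(w,b(s))\le C\Delta\int_w^{Tw}\max(\Delta,|Y-b(s)|)^{r-2}\,dv .$$
Split the integral into the sets where the maximum lies in $[z,2z)$, with $z=\Delta,2\Delta,4\Delta,\dots$. Only values $z\le C$ occur, and by (4.10) with $L+1$ each set has measure at most $Cz^\alpha$. Therefore
$$w-s\le C\Delta\sum_zz^{r-2+\alpha}\le C\Delta^{\alpha'}\sum_zz^{r-1+\alpha-\alpha'}\le C\Delta^{\alpha'},$$
because $r-1+\alpha-\alpha'\ge(r-1)/2$. After finitely many steps we reach $\alpha=1$.

*3. Differentiability.* By Step 2, the image of Lebesgue measure under $Y$ has a density $h$ with a controlled upper bound. Since $|x|^{r-2}$ is locally integrable, the derivative
$$\Psi(s,y):=-\partial_y\Phi(s,y)=(r-1)\int_{Y(s)}^{Y(Ts)}|x-y|^{r-2}h(x)\,dx$$
exists. As a function of $y$ and the two limits of integration, this integral has a controlled bound and a controlled modulus of continuity. This follows from the continuity of translations in $L^1$. Also, $E(s,Ts)=1$ implies
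$$\Psi(s,b(s))\ge(r-1)(Y(Ts)-Y(s))^{-2}.$$

So $\Phi$ is $C^1$, and the implicit function theorem gives
$$b'(s)=\frac{\rho(Ts)^{r-1}T'(s)+\rho(s)^{r-1}}{\Psi(s,b(s))}.\tag{4.11}$$
Thus $b'$ has controlled positive upper and lower bounds. It follows that $b$, $a=b\circ T^{-1}$, $Y$ and $\rho$ have controlled Lipschitz constants. Returning to (4.9) and (4.11), we see that $T'$, $b'$ and $a'$ have controlled moduli of continuity. Finally, $Y'=(a'+b')/2\ge b'/2$. ∎

**Proposition 4.4. (Uniformity at finer levels)** For $\theta\in(0,1/2)$ and $\zeta>0$ there are an integer $K\ge2$ and a number $\delta>0$ such that the following holds for every distribution. If $n\ge1/\delta$, $D_{2n}\le(1-\theta)D_n$, and $G_m\le(1+\delta)D_m$ for all $m\ge n$, then
$$U_m\le\zeta\qquad\text{for }Kn\le m\le K^2n .$$

*Proof.* For a function $Y$ as in Lemma 4.3, every $J\subset[0,1]$ satisfies $E(J)\ge Qc_2^r|J|^{1+r}$. The modulus of continuity of $Y'$ is uniform. So we can choose $K\ge\max(2,8/\zeta)$ such that, for all these $Y$,
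$$\kappa(J\cup J')<\zeta/4\tag{4.12}$$
whenever $J,J'\subset[0,1]$ are adjacent and have moments in $(0,1/K]$.

Suppose that no $\delta$ works. Then there are a sequence satisfying (4.1) and levels $m=m_i$ with $U_m>\zeta$ and $m/n\to t\in[K,K^2]$. By Lemma 4.1 and a diagonal argument, there are $L_i\to\infty$ and $\eta_i\to0$ such that all but $o(n)$ indices $k$ satisfy the hypothesis of Lemma 4.3. Call their cells $[s_k,s_{k+1}]$ *good*.

Consider the pairs of adjacent Gersho cells of level $m$. At most $2n\le\zeta m/4$ pairs have some $s_k$ in their interior. Every other pair lies in a single cell of level $n$. Such a cell contains at most $1/\varepsilon_m=O(1)$ pairs, so only $o(n)$ pairs lie in cells that are not good.

Since $U_m>\zeta$, for large $i$ some pair inside a good cell has $\kappa\ge\zeta/4$. Apply Lemma 4.3 to these good cells. Along a subsequence the two rescaled cells of the pair converge to adjacent intervals. By (4.2), their moments equal $f(t)/t\in(0,1/K]$, so they are nondegenerate. Uniform convergence preserves the inequality $\kappa\ge\zeta/4$, contradicting (4.12). ∎

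Uniformity at one level makes the error decrease at a definite rate, and this rate produces uniformity at finer levels. We can therefore iterate.

**Theorem 4.5.** For every $\theta\in(0,1/2)$ there is $\delta=\delta(r,\theta)>0$ such that each distribution with $\limsup G_n/D_n<1+\delta$ satisfies at least one of the following:

(i) $\liminf D_{2n}/D_n\ge1-\theta$;

(ii) $U_n\le\theta$ and $|D_{2n}/D_n-2^{-r}|\le\theta$ for all large $n$.

*Proof.* By Proposition 3.1 with $t=1$ and $t=2$, there is $\zeta\in(0,\theta]$ such that, for every distribution, $m\ge1/\zeta$ and $U_m\le\zeta$ imply
$$|D_{2m}/D_m-2^{-r}|\le\min\big(\theta,\tfrac12-2^{-r}\big).\tag{4.13}$$
In particular they imply $D_{2m}\le(1-\theta)D_m$. Take $K$ and $\delta$ from Proposition 4.4.

If (i) fails, some $n\ge1/\zeta$ satisfies the hypotheses of that proposition. We show by induction that $U_m\le\zeta$ for all $m\ge Kn$. For $m\le K^2n$ this is the conclusion of the proposition.

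For larger $m$, put $n'=\lfloor m/K\rfloor\in[Kn,m)$. By the induction hypothesis and (4.13), the proposition applies at level $n'$. Since $Kn'\le m\le K^2n'$, it gives $U_m\le\zeta$. Together with (4.13), this proves (ii). ∎

We now arrive at the characterization.

**Theorem 4.6.** Let $r>1$, and let $\mu$ be a non-atomic probability measure on $\mathbb R$ with finite $r$-th moment.

(a) Gersho quantizers are asymptotically optimal for $\mu$ if and only if $\mu$ is asymptotically uniform or $D_{2n}/D_n\to1$.

(b) If $\mu$ is asymptotically uniform, then $D_{\lfloor tn\rfloor}/D_n\to t^{-r}$ for every $t>0$.

(c) Suppose that $D_{2n}/D_n\not\to1$, which holds in particular if $\mu$ has a finite moment of order greater than $r$. Then the following are equivalent:

1. Gersho quantizers are asymptotically optimal.
2. $\mu$ is asymptotically uniform.
3. Every sequence of optimal quantizers satisfies (1.1).
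4. Some sequence of optimal quantizers satisfies (1.1).

*Proof.* Proposition 3.1 proves (b) and the sufficiency of (U).

Under (S) we have $D_{\lfloor m/2^j\rfloor}/D_m\to1$ for every $j\ge1$. Lemma 2.1(c) gives $\limsup G_m/D_m\le(1-2^{-j})^{-1}$, so (S) is sufficient as well.

Conversely, suppose that $G_n/D_n\to1$ and (S) fails. Then alternative (i) of Theorem 4.5 fails for all small $\theta$, and therefore $U_n\to0$. This proves (a).

In (c), 1 implies 2 by (a), 2 implies 3 by Proposition 3.1, 3 trivially implies 4, and 4 implies 1 by Proposition 2.4. A finite moment of order greater than $r$ gives $D_n=O(n^{-r})$ [7, Theorem 6.2], whereas (S) gives $D_n=n^{-o(1)}$. ∎

The upper and lower *quantization dimensions* of $\mu$ are the upper and lower limits of $r\log n/(-\log D_n)$.

**Corollary 4.7.** If Gersho quantizers are asymptotically optimal, or if some sequence of optimal quantizers satisfies (1.1), then both quantization dimensions equal $1$ or both equal $\infty$. Moreover, for every $s\in[0,\infty)\setminus\{1\}$ there is $\delta(r,s)>0$ such that
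$$\limsup_{n\to\infty}G_n/D_n\ge1+\delta(r,s)$$
for every distribution whose upper or lower quantization dimension is $s$.

*Proof.* Multiply the bounds of Theorem 4.5 along powers of two and use the monotonicity of $D_n$. For small $\theta$, all limit points of $-\log D_n/\log n$ are close to $0$ in case (i) and close to $r$ in case (ii). The assertion about (1.1) follows from Proposition 2.4. ∎

## 5 Concluding remarks

**Remark 5.1.** Case (U) contains the classical situation. Suppose that $\mu$ has a nonzero absolutely continuous part with density $h$, and that Zador's formula holds:
$$n^rD_n\to C_0=Q\Big(\int h^{1/(1+r)}\Big)^{1+r}<\infty .$$
Optimal cells shrink, so for almost every $v$ the cell $J$ containing $v$ satisfies $E(J)/|J|^{1+r}\to QX'(v)^r$. Fatou's lemma and a change of variables give
$$\liminf_{n\to\infty}\sum_JE(J)^{1/(1+r)}\ge\int_0^1\big(QX'(v)^r\big)^{1/(1+r)}dv=C_0^{1/(1+r)}.$$
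The numbers $x_J=(nE(J)/D_n)^{1/(1+r)}$ therefore satisfy $\sum\phi_1(x_J)=o(n)$. Now (3.3) gives (1.1), and Theorem 4.6(c) gives (U).

**Remark 5.2.** Asymptotic uniformity cannot be replaced by absolute continuity. The Riesz product
$$\mu=\prod_{j\ge2}\big(1+j^{-1/2}\cos(2\pi3^jx)\big)\,dx$$
on $[0,1]$ is non-atomic and singular, since the squares of its coefficients are not summable [15, Chapter V, §7].

It is the product of the partial product $R_k$ over $j<k$ and a measure of period $3^{-k}$. For fixed $L$, the oscillation of $\log R_k$ on intervals of length $L3^{-k}$ is $O\big(L\sum_{j<k}j^{-1/2}3^{j-k}\big)$, which tends to zero. Hence $\kappa(I)\to0$ uniformly as the length of $I$ tends to zero. The support is $[0,1]$ and $\varepsilon_n\to0$, so the Gersho codecells shrink uniformly within $[0,1]$. Thus (U) holds.

**Remark 5.3.** As the tails become heavier, asymptotic optimality can be lost and then regained. Let $h(x)=x^{-1-r}w(\log x)$ for $x\ge e^2$, with $w$ positive, decreasing and integrable, and put $\tau(y)=\int_y^\infty w$. For $0<\delta<1$ and $2\le y\le n$,
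$$(1-\delta)^r\,\tau\big(2+n\log(2/\delta)\big)\le D_n\le C(y/n)^r+\tau(y).$$
The lower bound holds because $|x-a|<(1-\delta)x$ forces $a/2<x<a/\delta$. The upper bound comes from the codepoints $e^{ky/n}$, $1\le k\le n$.

If $w(y)=cy^{-1-\beta}$ with $0<\beta<r$, the choice $y=\sqrt n$ gives $c'n^{-\beta}\le D_n\le Cn^{-\beta/2}$. By Corollary 4.7, Gersho quantizers are not asymptotically optimal. For the heavier tail $w(y)=c/(y\log^2y)$, the choice $y=n/\log n$ gives $D_n\sim c/\log n$. Then (S) holds and they are asymptotically optimal.

In the first example, move all but a sufficiently small fraction of the mass of each $[k,k+1)$ into a sufficiently short subinterval. This makes $\int h^{1/(1+r)}$ finite and keeps the support an interval. Points move by less than $1$, so the two power bounds persist with other constants. Hence a finite $r$-th moment and $C_0<\infty$ do not suffice for asymptotic optimality, even when Gersho quantizers are unique. This answers the two questions of [11, Remark 4.2] in the negative.

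**Remark 5.4.** Let $\mu$ be self-similar on the line, with weights $p_j>0$, ratios $c_j$ and the strong separation condition. Put $w_j=p_jc_j^r$. The quantization dimension is the number $s<1$ with $\sum w_j^{s/(s+r)}=1$ [7, Section 14]. So Gersho quantizers are not asymptotically optimal, and (1.1) fails.

Suppose also that the numbers $\log w_j$ are not all integer multiples of one number. Then $n^{r/s}D_n$ has a positive finite limit [8]. Let $N(\varepsilon)$ be the least number of cells in a partition with all moments at most $\varepsilon$. Finitely many cuts separate the first-level pieces, and each cut changes this count by at most one. Thus
$$N(\varepsilon)=\sum_jN(\varepsilon/w_j)+O(1).$$
By the renewal theorem [4, Chapter XI], $\varepsilon^{s/(s+r)}N(\varepsilon)$ converges as $\varepsilon\to0$. So $n^{r/s}G_n$ converges, and Corollary 4.7 gives $\lim G_n/D_n>1$. For these distributions, neither of the equalities asked about in [11, Remark 4.4] holds.

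**Remark 5.5.** The constants $\delta$ in Theorem 4.5 and Corollary 4.7 come from compactness and are not explicit. The proof uses the order of the line in Lemma 4.1 and the assumption $r>1$ in Lemma 4.3, so it does not cover $r=1$ or higher dimensions. We have also treated only the mean form (1.1). We leave open which asymptotically uniform distributions satisfy $E_{n,k}\sim D_n/n$ uniformly in $k$.
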